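\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,tabularx}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\need}{\operatorname{need}}
\newcommand{\mate}{\mathsf{mate}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\start}{\mathsf{start}}

\title{Rationalizable Implementability by Finite Mechanisms\\ with Payments and Lotteries Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a social choice function can be
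implemented exactly by a finite mechanism with payments and lotteries when the
designer relies only on interim correlated rationalizability. Such a mechanism
implements the function strongly: every Bayesian equilibrium, pure or mixed,
yields the desired outcome. For explicitly given finite type spaces with
interdependent valuations, we show that the problem is
\textsf{EXPTIME}-complete, so it has no polynomial-time algorithm. Hardness
holds already for two agents with independent types and a social choice function
that is the conjunction of one bit of each type. In contrast, the problem is
solvable in polynomial time, for any number of agents and any prior, if values
are private or if the social choice function distinguishes every two types of
each agent. In both cases, whenever implementation is possible, we construct in
polynomial time a dominance solvable mechanism whose bids have polynomial length
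and whose outcomes and payments are computable in polynomial time.
\end{abstract}

\section{Introduction}

A mechanism designer wants a collective decision to depend in a prescribed way on
information that only the participants have. There are $n$ agents, agent~$i$ has
a private type $\theta_i\in\Theta_i$, and a social choice function~$f$ names the
alternative that should be chosen for each vector of types. The designer collects
bids, selects an alternative, and makes payments. It is easy to test whether she
can obtain~$f$ in \emph{some} Bayesian equilibrium. \emph{Strong} implementation
asks for~$f$ in \emph{every} equilibrium, so that she need not guess which one
will be played.

Thielen and Krumke~\cite{TK} asked how hard it is to recognize the strongly
implementable functions. Building on the selective elimination condition of
Mookherjee and Reichelstein~\cite{MR}, they showed that polynomial space suffices,
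and that polynomial time suffices for a single agent. Their results concern pure
equilibria. A mechanism that removes the bad pure equilibria may retain bad mixed
ones, a weakness of such constructions pointed out by Jackson~\cite{Jackson}.
Moreover, the designer must still trust the agents to reach an equilibrium at all.

Both difficulties disappear if the mechanism is finite and \emph{all
rationalizable bids} lead to the desired outcome. These are the bids that survive
iterated elimination of strictly dominated bids~\cite{DFM}. Abreu and
Matsushima~\cite{AM1,AM2} showed how finite mechanisms with lotteries can achieve
this approximately. Exact implementation is governed by \emph{interim
rationalizable monotonicity}, introduced by Bergemann and Morris~\cite{BM08} and
Oury and Tercieux~\cite{OT} and studied further by Kunimoto, Saran, and
Serrano~\cite{KSS} and Jain and Lombardi~\cite{JL}. The general sufficiency
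results in this line of work use infinite mechanisms. For finite mechanisms with
payments and lotteries, Chen, Kunimoto, Sun, and Xiong~\cite{CKSX} gave a
characterization under complete information. For independent private values,
Whitmeyer~\cite{Whit} recently showed that changing the payments of a strictly
incentive compatible direct mechanism can make its equilibrium unique. None of
these results determines the complexity of exact implementation by finite
mechanisms under incomplete information.

Our main result is that deciding rationalizable implementability by a finite
mechanism with payments and lotteries is \textsf{EXPTIME}-complete. The lower
bound uses two agents with independent types and interdependent valuations.
Consequently, there is no polynomial-time test, and there is no polynomial-space
test unless $\textsf{PSPACE}=\textsf{EXPTIME}$. The proof also gives implementable
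instances of size polynomial in~$k$ on which every finite mechanism needs more
than $2^k$ rounds of elimination. On the other hand, we show that private values
make the problem easy, however the types are correlated: one can decide it and
build a succinct mechanism in polynomial time. This extends the single-agent
theorem of~\cite{TK} to any number of agents. The same holds for arbitrary
valuations if $f$ distinguishes every two types of each agent. Our instances are
those of~\cite{TK}, but the solution concept and the class of mechanisms differ,
and we make no claim about the problem for pure equilibria.

\paragraph{Problem Definition}

Let $X$ be a finite set of alternatives, let $\Theta_1,\dots,\Theta_n$ be finite
sets of types, and let $p$ be a commonly known rational probability distribution
on $\Theta=\Theta_1\times\dots\times\Theta_n$ under which every type has positive
probability. We write $q_i(\cdot|\theta_i)$ for the conditional distribution
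on~$\Theta_{-i}$. Agent~$i$ has a valuation function $V_i:X\times\Theta\to\Q$ and
maximizes the expected sum of valuation and payment. We identify alternatives with
the unit vectors of~$\mathbb{R}^X$ and extend $V_i(\cdot,\theta)$ linearly. A
\emph{social choice function} is a map $f:\Theta\to X$.

\begin{definition}
A \emph{finite mechanism} $\Gamma=(S_1,\dots,S_n,g,P)$ consists of finite nonempty
sets~$S_i$ of bids, a function~$g$ from $S=S_1\times\dots\times S_n$ to lotteries
over~$X$, and payments $P:S\to\Q^n$.
\end{definition}

We need conjectures both about the opponents' bids and about coarser descriptions
of these bids.

\begin{definition}
A \emph{labeling} gives each agent a finite set of \emph{labels} and specifies
which of her types may use each label, such that every type may use at least one.
A \emph{conjecture} of type~$\theta_i$ for this labeling is a distribution~$\nu$
over pairs $(\theta_{-i},l)$, where $l=(l_j)_{j\ne i}$ and each $\theta_j$ may
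use~$l_j$, whose marginal on $\Theta_{-i}$ is $q_i(\cdot|\theta_i)$.
\end{definition}

\begin{definition}
Given a finite mechanism, let $R_i^0(\theta_i):=S_i$. Regard $R^t$ as the labeling
in which $\theta_j$ may use the bids in $R_j^t(\theta_j)$, and let
$R_i^{t+1}(\theta_i)$ be the set of bids that are best replies of~$\theta_i$ to
some conjecture for~$R^t$. The bids in
$R_i(\theta_i):=\bigcap_tR_i^t(\theta_i)$ are \emph{(interim correlated)
rationalizable} for~$\theta_i$.
\end{definition}

The sets $R_i^t(\theta_i)$ are nonempty, decrease with~$t$, and are eventually
constant. Thus, a bid is rationalizable if and only if it is a best reply to a
conjecture for~$R$. Every pure or mixed Bayesian equilibrium uses only
rationalizable bids.

\begin{definition}\label{def:impl}
A finite mechanism \emph{rationalizably implements}~$f$ if, for every
$\theta\in\Theta$, all bid vectors in
$R_1(\theta_1)\times\dots\times R_n(\theta_n)$ yield $f(\theta)$ with probability
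one and yield the same payments. It is \emph{dominance solvable} if every
$R_i(\theta_i)$ is a singleton.
\end{definition}

Lotteries therefore occur only at bids that are eliminated. The designer chooses
the payments, but rationalizable play must determine them. Our lower bound holds
with or without this last requirement.

\begin{definition}[Rationalizable Implementability Problem]\mbox{}\\
\begin{tabularx}{\linewidth}{lX}
INSTANCE: & The sets $X,\Theta_1,\dots,\Theta_n$ and tables of
$V_1,\dots,V_n$, $p$, and~$f$.\\
QUESTION: & Does some finite mechanism rationalizably implement~$f$?
\end{tabularx}
\end{definition}

All tables are written out in full, with rational numbers in binary. In
particular, the lower bound does not come from a succinct encoding of the input.

\section{Solvability in Exponential Time}\label{sec:upper}

In this section, we replace the search over mechanisms by two fixed point
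computations. We prove the required characterization through an explicit
mechanism, whose size will matter in Section~\ref{sec:poly}.

Subtracting a function of~$\theta$ from $V_i$ changes no best reply. We therefore
assume throughout that $\sum_{x\in X}V_i(x,\theta)=0$. The uniform lottery
$\bar x$ then has value zero.

\begin{definition}
The \emph{view} of a conjecture~$\nu$ of type~$\theta_i$ is the vector $w=(b,u)$
with
\[
b(l):=\sum_{\theta_{-i}}\nu(\theta_{-i},l),\qquad
u(l,x):=\sum_{\theta_{-i}}\nu(\theta_{-i},l)\,V_i(x,\theta_{-i},\theta_i).
\]
The views of all conjectures of~$\theta_i$ for a labeling~$\Lab$ form a rational
polytope $W(\theta_i,\Lab)$.
\end{definition}

If each label stands for a bid, the expected utility of any bid of agent~$i$ is a
linear function of her view, and this function does not depend on her type.

A \emph{partition}~$\C$ consists of a partition $\C_i$ of each $\Theta_i$ into
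\emph{classes}. We write $[\theta_i]$ for the class of~$\theta_i$. The partition
is \emph{compatible} if $f$ depends only on the classes, in which case we also
apply $f$ to vectors of classes. Let $w(\theta_i)$ be the view of the conjecture
that every opponent uses her own class as her label. For $c\in\C_i$, set
\[
M_c:=\operatorname{conv}\{w(\theta_i):\theta_i\in c\}
+\{(0,d): d(l,x)\le d(l,f(c,l))\text{ for all }l\in\C_{-i},\,x\in X\}.
\]

\begin{definition}\label{def:iter}
Let $\C$ be a compatible partition.
\begin{enumerate}
\item For $c\in\C_i$, let $B_c^0:=\Theta_i$. Regard $B^t$ as the labeling by
classes in which the types in $B_c^t$ may use~$c$, and let
\[
B_c^{t+1}:=\{\theta_i\in\Theta_i: W(\theta_i,B^t)\cap M_c\ne\emptyset\}.
\]
\item Let $\K_i^0$ consist of all nonempty subsets of~$\Theta_i$. Regard $\K^t$ as
the labeling in which each set may be used by its members. Let $\K_i^{t+1}$
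consist of the nonempty sets $K\subseteq\Theta_i$ that lie in one class or satisfy
\[
\bigcap_{\theta_i\in K}W(\theta_i,\K^t)\ne\emptyset.
\]
\end{enumerate}
\end{definition}

Both operators are monotone, so the sequences decrease to limits $B_c^\infty$ and
$\K_i^\infty$. We always have $c\subseteq B_c^t$, and $\K_i^t$ is closed under
taking nonempty subsets. Informally, $B_c^t$ contains the types that can still
imitate class~$c$ after $t$ rounds of elimination, and the sets in $\K_i^t$ are
sets of types that must still have a bid in common.

\begin{definition}
A compatible partition $\C$ is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(I)] There are payments $P^*:\C_1\times\dots\times\C_n\to\Q^n$ such that,
under $(f,P^*)$, every type strictly prefers reporting her class to reporting any
other class when the opponents report their classes.
\item[(II)] $B_c^\infty=c$ for every class~$c$.
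\item[(III)] For every~$i$, each set in $\K_i^\infty$ lies in one class.
\end{enumerate}
\end{definition}

Conditions (I) and (II) are a form of interim rationalizable
monotonicity~\cite{BM08,OT}. Condition~(III) descends from the measurability
condition of~\cite{AM2} and the inseparability relation of~\cite{BM09}. Because
the classes are added back in every round, the maximal sets of $\K_i^t$ can
overlap and need not form a partition. This will be the source of hardness.

\begin{theorem}\label{thm:char}
Some finite mechanism rationalizably implements~$f$ if and only if there is a
valid partition. In this case, the mechanism can be chosen dominance solvable.
\end{theorem}

We begin with necessity.

\begin{proposition}\label{prop:nec}
If a finite mechanism rationalizably implements~$f$, then grouping types with
equal sets $R_i(\theta_i)$ gives a valid partition. Types in different classes
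have disjoint sets of rationalizable bids, and
$\bigcap_{\theta_i\in K}R_i^t(\theta_i)\ne\emptyset$ for all $t$ and all
$K\in\K_i^t$.
\end{proposition}

\begin{proof}
Let $s\in R_i(\theta_i)\cap R_i(\theta_i')$ and $s'\in R_i(\theta_i')$. By
Definition~\ref{def:impl}, $s$ and $s'$ give the same outcome and payments against
all rationalizable bids of the opponents. Hence, $s'\in R_i(\theta_i)$. By
symmetry, two sets $R_i(\cdot)$ are equal or disjoint. Choose a rationalizable
bid~$s_c$ for every class~$c$. These bids produce~$f$, so the partition is
compatible.

Suppose that every opponent $j$ bids $s_{[\theta_j]}$. The best replies
of~$\theta_i$ lie in $R_i(\theta_i)$, and all bids in this set give her the same
utility. Thus, $s_{[\theta_i]}$ is a best reply and no other $s_c$ is. This
proves~(I), with $P^*(c_1,\dots,c_n):=P(s_{c_1},\dots,s_{c_n})$.

Next, we show by induction that $\theta_i\in B_c^t$ implies
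$s_c\in R_i^t(\theta_i)$. This is clear for $t=0$. Take a conjecture for~$B^t$
whose view lies in~$M_c$, and replace each label~$l_j$ by the bid~$s_{l_j}$. This
gives a conjecture for~$R^t$. The bid $s_c$ is optimal at every $w(\theta_i')$
with $\theta_i'\in c$. It is also optimal at every vector $(0,d)$ in the
definition of~$M_c$, because it produces $f(c,l)$ against~$l$. By linearity, it is
optimal on~$M_c$. This completes the induction and proves~(II).

The last assertion also follows by induction. It is clear for $t=0$ and for
subsets of a class. The members of any other $K\in\K_i^{t+1}$ have conjectures
for~$\K^t$ with a common view. Replace each label by one fixed bid that all its
members share in~$R^t$. The members of~$K$ then have conjectures for~$R^t$ under
which they evaluate all bids identically. A best reply exists by finiteness and
belongs to $R_i^{t+1}(\theta_i)$ for all $\theta_i\in K$. Taking $t$ large
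gives~(III).
\end{proof}

For sufficiency, we turn separating hyperplanes into options for the agents. A
\emph{bet}~$y$ of agent~$i$ assigns to each vector $l$ of the opponents' labels a
payment $y^P(l)\in\Q$ and a vector $y^X(l)\in\Q^X$ whose entries sum to zero. Its
value at a view $w=(b,u)$ and its norm are
\[
\langle w,y\rangle:=\sum_l\Big(b(l)\,y^P(l)+\sum_xu(l,x)\,y^X(l)_x\Big),\qquad
\|y\|:=\max_l\big(|y^P(l)|+\|y^X(l)\|_1\big).
\]
Views satisfy $\sum_lb(l)=1$ and $\sum_xu(l,x)=0$. Hence, every rational affine
function of the view is the value of a bet. Bets of the first kind below play the
role of the flags in~\cite{MR}.

\begin{lemma}\label{lem:flag}
Let $c\in\C_i$ and $\theta_i\notin B_c^{t+1}$. There is a bet~$y$, called a
\emph{flag} for~$c$, whose value is nonpositive on $M_c$ and positive on
$W(\theta_i,B^t)$, and which satisfies $y^X(l)_x\ge0$ whenever $x\ne f(c,l)$.
Given~$B^t$, it can be computed in polynomial time.
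\end{lemma}

\begin{proof}
The existence of a point in $W(\theta_i,B^t)\cap M_c$ is expressed by a linear
system of polynomial size. This system is infeasible, so Farkas' Lemma and linear
programming give, in polynomial time, a linear function that strictly separates
the two sets. Both sets satisfy $\sum_lb(l)=1$, so we can move the threshold to
zero by shifting~$y^P$. The function is bounded above on the cone in the
definition of~$M_c$. For each~$l$, this cone contains all vectors that are
constant on the coordinates $(l,\cdot)$ and zero elsewhere, and it contains the
negative unit vectors at $(l,x)$ for $x\ne f(c,l)$. Thus, $y^X(l)$ sums to zero
and has the stated signs.
\end{proof}

Bets of the second kind ask an agent to name a type that she does not have.

\begin{definition}\label{def:test}
A \emph{test schedule} of length $T\ge1$ consists of families $\T_i^t$,
$1\le t\le T$, of subsets of~$\Theta_i$, each meeting at least two classes,
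together with bets. Set $\T_i^0:=\emptyset$, and let $\Lab_i^t$ consist of the
nonempty subsets of~$\Theta_i$ that contain no member of~$\T_i^t$. As a label,
each such set may be used by its members. We require:
\begin{enumerate}
\item For each $K\in\T_i^t$, there are bets $z^t_{K,\theta_i}$, $\theta_i\in K$,
on the labels $\Lab^{t-1}$ that sum to zero, such that $z^t_{K,\theta_i}$ has
negative value on $W(\theta_i,\Lab^{t-1})$.
\item Every set in $\Lab_i^T$ lies in one class.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:test}
If \textup{(III)} holds, there is a test schedule.
\end{lemma}

\begin{proof}
Choose $T\ge1$ with $\K^T=\K^\infty$, and let $\T_i^t$ consist of the nonempty
sets outside~$\K_i^t$. Then $\Lab^t=\K^t$. For $K\in\T_i^t$, the polytope
$\prod_{\theta_i\in K}W(\theta_i,\K^{t-1})$ misses the diagonal subspace. Strict
separation gives rational linear functions, one for each factor, that sum to zero
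and whose maxima over the respective factors have a negative sum. Adding constants
that sum to zero makes each maximum negative.
\end{proof}

The following construction completes the proof of Theorem~\ref{thm:char}. It gives
geometrically decreasing weights to successive tests, as in~\cite{AM2}, and it
pays agents for forecasting each other's behavior, as in~\cite{AGR}. The
mechanisms of~\cite{AM1,AM2} also ask for many copies of a report, which would
make our bids exponentially long even in the cases of Section~\ref{sec:poly}. We
ask for one report and one bounded integer, the \emph{level}. At level zero, the
report matters so little that a tiny fine enforces it. Its weight grows so slowly
with the level that incentive compatibility enforces it at all higher levels.

\begin{proposition}\label{prop:suff}
If a compatible partition satisfies \textup{(I)} and \textup{(II)} and has a test
schedule, then a finite dominance solvable mechanism rationalizably
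implements~$f$.
\end{proposition}

\begin{proof}
\emph{Parameters.} Rescale valuations and payments so that $|V_i|\le1$ and
$|P_i^*|\le1$. Let $\Delta\in(0,1]$ be a rational lower bound on the slack of all
inequalities in~(I). Choose $L\ge1$ with $B^L=B^\infty$. Let $Y_c$ consist of the
zero bet and one flag for each $t<L$ and $\theta_i\notin B_c^{t+1}$. Scale every
flag to norm at most $\Delta/(8n)$. Scale all test bets by a common factor so that
their norms sum to at most $1/|X|$. Let $\gamma\in(0,1]$ be a rational number such
that each flag has value at least~$\gamma$ on its polytope $W(\theta_i,B^t)$ and
each test bet has value at most~$-\gamma$ on its polytope
$W(\theta_i,\Lab^{t-1})$. Set
\begin{equation}\label{eq:par}
\delta:=\min\Big\{\frac{\Delta}{32},\frac{\gamma}{L+3}\Big\},\quad
\lambda:=\frac{\delta}{20},\quad \varphi:=\lambda^{T+1},\quad
N:=\Big\lceil\frac7\varphi\Big\rceil,\quad H:=N^2-N,\quad \bar v:=H+L,
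\end{equation}
and $\beta(v):=\min\{1,(N+v)/N^2\}$. Then $\beta(0)=1/N$, and $\beta(v)=1$ for
$v\ge H$. For $v\ge1$, we have $\beta(v)-\beta(v-1)\le1/N^2$ and
$\beta(v-1)\ge(1-1/N)\beta(v)$.

\smallskip\noindent\emph{Bids.} A bid of agent~$i$ consists of
\begin{itemize}
\item a report $r_i\in\C_i$ and a level $v_i\in\{0,\dots,\bar v\}$,
\item a bet $y_i\in Y_{r_i}$, her flag, which must be zero if $v_i>H$,
\item if $v_i<\bar v$, an answer $e_i(t,K)\in K$ for every $t\le T$ and
$K\in\T_i^t$.
\end{itemize}
The bid determines sets $\kappa_i^t\in\Lab_i^t$ as follows. Let
$\kappa_i^0:=\Theta_i$. For $t\ge1$, let $\kappa_i^t:=r_i$ if $v_i=\bar v$.
Otherwise, let $\kappa_i^t$ be the set of types not named in any answer
$e_i(t,K)$, replaced by a fixed singleton if it is empty. The \emph{decoded
class}~$d_i$ is the class containing~$\kappa_i^T$. Let
\[
Z_i^t:=\sum_{K\in\T_i^t}z^t_{K,e_i(t,K)}(\kappa_{-i}^{t-1})
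\]
if $v_i<\bar v$, and $Z_i^t:=0$ otherwise. Its two parts are $Z_i^{t,X}$ and
$Z_i^{t,P}$.

\smallskip\noindent\emph{Outcomes and payments.} Let $\rho:=1$ if all levels
equal~$\bar v$, and $\rho:=(1-\lambda)\beta(\min_jv_j)$ otherwise. For agent~$i$,
let $A_v$ be the event that some $j\ne i$ has $v_j<v-1$ or $r_j\ne d_j$. Define
\begin{align*}
g&:=\rho\Big(f(r)+\sum_jy_j^X(r_{-j})\Big)+(1-\rho)\bar x
+\sum_j\sum_{t=1}^T\lambda^tZ_j^{t,X},\\
P_i&:=\rho\big(P_i^*(r)+y_i^P(r_{-i})\big)+\sum_{t=1}^T\lambda^tZ_i^{t,P}
-\varphi\,\one[r_i\ne d_i]-\delta(\bar v-v_i)-\sum_{v=1}^{v_i}\one[A_v].
\end{align*}
The first parenthesis in~$g$ is a lottery by the signs and norms of the flags. The
last sum in~$g$ vanishes if $\rho=1$. Otherwise, its entries have absolute value
at most $\lambda/|X|\le(1-\rho)/|X|$. Hence, $g$ is a lottery. The utility of
agent~$i$ has the form
\begin{equation}\label{eq:util}
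\rho\,U_i+\sum_{t=1}^T\lambda^tE_i^t-\varphi\,\one[r_i\ne d_i]
-\delta(\bar v-v_i)-\sum_{v=1}^{v_i}\one[A_v].
\end{equation}
Here, $U_i$ is $V_i(f(r),\theta)+P_i^*(r)$ plus a contribution of the flags of
absolute value at most~$\Delta/8$, so $|U_i|\le3$. The term $E_i^t$ is the
contribution of $Z_1^t,\dots,Z_n^t$, so $\sum_t|E_i^t|\le1$.

Compare two bids of agent~$i$ with the same report and flag and with levels $v$
and $v-1$. By~\eqref{eq:util}, the utility of the first minus that of the second
is
\begin{equation}\label{eq:step}
\delta-\one[A_v]+\varepsilon,\qquad\text{where }
|\varepsilon|\le3(N^{-2}+\lambda)+2\lambda+\varphi\le9\lambda<\delta/2.
\end{equation}
Below, each rationalizable bid is considered together with a conjecture for~$R$ to
which it is a best reply. If the bid has level $v\ge1$, then \eqref{eq:step} gives
\begin{equation}\label{eq:alarm}
\Pr(A_v)\le2\delta.
\end{equation}

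\smallskip\noindent\emph{Step 1: For $0\le t\le L$, a rationalizable bid
of~$\theta_i$ with report~$c$ and level $v\ge H+t$ satisfies
$\theta_i\in B_c^t$.}
This is clear for $t=0$. Assume it for~$t$, and suppose that $v\ge H+t+1$ but
$\theta_i\notin B_c^{t+1}$. Let $y\in Y_c$ be the corresponding flag. Consider the
deviation to level~$H$ with the same report, flag~$y$, and arbitrary answers.

Outside~$A_v$, all opponents have level at least $H+t$. There,
$\theta_j\in B^t_{r_j}$ for all $j\ne i$, and the new value of~$\rho$ is
$1-\lambda$. If we replace the opponents' reports by their true classes on~$A_v$,
we obtain a conjecture for~$B^t$, under which $y$ has value at least~$\gamma$.
Since $\|y\|\le1/8$, inequality~\eqref{eq:alarm} shows that the new flag
contributes at least $\gamma-\lambda-\delta/2$ to the expected utility. The change
of~$\rho$ is at most~$\lambda$, so the remaining changes in the first three terms
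of~\eqref{eq:util} cost at most $3\lambda+2\lambda+\varphi\le6\lambda$. The last
two terms decrease by at most~$L\delta$. The deviation thus gains at least
$\gamma-(L+1)\delta>0$, a contradiction.

By (II), it follows that rationalizable bids of level~$\bar v$ report the true
class.

\smallskip\noindent\emph{Step 2: Every rationalizable bid of~$\theta_i$ satisfies
$\theta_i\in\kappa_i^t$ for all~$t$, and hence $d_i=[\theta_i]$.}
We use induction on~$t$. The case $t=0$ is clear, and Step~1 covers
level~$\bar v$. At a lower level, it suffices to show that
$e_i(t,K)\ne\theta_i$ for all $K\in\T_i^t$. By induction, labeling the opponents'
bids by $\kappa_j^{t-1}$ gives a conjecture for $\Lab^{t-1}$. If $\theta_i\in K$,
the bet $z^t_{K,\theta_i}$ has value at most~$-\gamma$ under this conjecture. The
bets for~$K$ sum to zero, so another one has nonnegative value. Changing the
answer from $\theta_i$ to that one gains at least $\lambda^t\gamma$. The only
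other effect on~\eqref{eq:util} is through~$\kappa_i^t$, which enters $E_i^{t+1}$
if $t<T$ and the fine~$\varphi$ if $t=T$. This costs at most
$2\lambda^{t+1}<\lambda^t\gamma$. Hence, $\theta_i$ never names herself.

\smallskip\noindent\emph{Step 3: Every rationalizable bid reports the true class.}
Suppose that a rationalizable bid of~$\theta_i$ has a false report. Its level~$v$
is less than~$\bar v$ by Step~1. Replace the report by $[\theta_i]$ and the flag
by zero, keeping the level and the answers. By Step~2, this saves the
fine~$\varphi$. The only other change in~\eqref{eq:util} is that of~$U_i$. If
$v=0$, then $\rho\le1/N$, so this change costs at most $6/N<\varphi$.

Let $v\ge1$ and $\bar\rho:=(1-\lambda)\beta(v)$. We always have
$\rho\le\bar\rho$. Outside~$A_v$, we have $\rho\ge(1-1/N)\bar\rho$, and the
opponents report their true classes by Step~2. Let $D$ be the change in
$V_i(f(r),\theta)+P_i^*(r)$, and let $D^*$ be the same change with the opponents'
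reports replaced by their true classes. Then $|D|,|D^*|\le4$, and $D^*$ has
expectation at least~$\Delta$. The difference $|(\rho/\bar\rho)D-D^*|$ is at most
$4/N$ outside~$A_v$ and at most~$8$ on~$A_v$. The contribution of the flags
changes by at most $\Delta/4$. By~\eqref{eq:alarm}, the expected change of
$\rho U_i$ is therefore at least
\[
\bar\rho\,(\Delta-4/N-16\delta-\Delta/4)>0.
\]
In both cases, the deviation is profitable, a contradiction.

\smallskip\noindent\emph{Step 4: Every rationalizable bid has level~$\bar v$.}
Take a rationalizable bid whose level~$v$ is minimal over all agents and types,
and suppose that $v<\bar v$. By Steps~2 and~3, $A_{v+1}$ has probability zero. If
$v\ne H$, the agent can raise her level by one and keep her flag, which is
profitable by~\eqref{eq:step}. If $v=H$, then $\rho=1-\lambda$ with probability
one, and her view of the opponents' reports is $w(\theta_i)\in M_{[\theta_i]}$.
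Replacing her flag by zero thus costs nothing, after which raising the level is
again profitable.

Consequently, the only rationalizable bid of~$\theta_i$ has report $[\theta_i]$,
level~$\bar v$, and flag zero. These bids yield $f$ and the payments~$P^*$.
\end{proof}

It remains to find a valid partition. For a compatible partition~$\C$, call
payments \emph{feasible} if they satisfy the inequalities of~(I) weakly. Two types
$\theta_i,\theta_i'$ in different classes form a \emph{violation} if
\begin{itemize}
\item the inequality of $\theta_i$ against reporting $[\theta_i']$ is tight for all
feasible payments, or
\item $\theta_i\in B^\infty_{[\theta_i']}$, or
\item $\{\theta_i,\theta_i'\}\in\K_i^\infty$.
\end{itemize}

\begin{algorithm}\label{alg}\mbox{}\\
\begin{tabularx}{\linewidth}{lX}
1. & Let $\C$ be the partition into singletons.\\
2. & If $\C$ is not compatible or has no feasible payments, reject.\\
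3. & If there is no violation, accept and return~$\C$. Otherwise, merge the classes
of the two types in a violation and go to Step~2.
\end{tabularx}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} returns a valid partition if one exists and rejects otherwise.
Apart from computing the pairs in $\K^\infty$, it runs in polynomial time.
\end{lemma}

\begin{proof}
If the algorithm accepts, each inequality of~(I) is strict for some feasible
payments. Averaging these payments proves~(I). Condition~(II) is immediate, and
(III) follows since $\K_i^\infty$ is closed under nonempty subsets.

Now let $\C'$ be valid. We show that $\C$ always refines~$\C'$. As long as it
does, $\C$ is compatible, and the payments for~$\C'$ are feasible for~$\C$, so the
algorithm does not reject. These payments are strict between different classes
of~$\C'$, which handles violations of the first kind. For classes $c\subseteq c'$
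of the two partitions, replacing each label by its class in~$\C'$ adds up
coordinates of views and maps $M_c$ into~$M_{c'}$. By induction,
$B_c^t\subseteq B_{c'}^t$, where each set is computed for its own partition.
Similarly, $\K^t$ for~$\C$ is contained in $\K^t$ for~$\C'$. Thus, the two types
of every violation lie in one class of~$\C'$, and merging preserves refinement.

There are at most $\sum_i|\Theta_i|$ iterations. The sets $B_c^t$ stabilize after
at most $\sum_i|\Theta_i|^2$ rounds. Each round, and each test concerning
payments, requires polynomially many linear programs of polynomial size.
\end{proof}

\begin{theorem}\label{thm:upper}
Rationalizable Implementability $\in$ \textup{\textsf{EXPTIME}}.
\end{theorem}

\begin{proof}
Let $\ell:=\sum_i|\Theta_i|$, which is polynomial in the input size. There are at
most $2^\ell$ sets in the families $\K_i^0$ altogether, so the sequence $\K^t$
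stabilizes after at most $2^\ell$ rounds. There are also at most $2^\ell$ vectors
of labels, so each membership test is a linear program of exponential size. The
claim follows from Theorem~\ref{thm:char} and Lemma~\ref{lem:alg}.
\end{proof}

\section{Hardness for Exponential Time}\label{sec:hard}

In this section, we show that the sequence $\K^t$ can simulate an alternating
Turing machine, with sets of types as configurations.

Let $\psi$ be a formula in conjunctive normal form in \emph{old} variables
$\xi_0,\dots,\xi_k$ and \emph{new} variables $\zeta_0,\dots,\zeta_k$. Set
$\Win^0:=\{0,1\}^{k+1}$ and
\[
\Win^{t+1}:=\{a:\text{for each }\sigma\in\{0,1\}\text{ some }a'\in\Win^t
\text{ has }a'_0=\sigma\text{ and satisfies }\psi(a,a')\}.
\]
These sets decrease to a limit $\Win^\infty$. The problem \textsc{Safety} asks,
given $\psi$ and a vector~$a^\circ$, whether $a^\circ\in\Win^\infty$.

\begin{lemma}\label{lem:safety}
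\textsc{Safety} is \textup{\textsf{EXPTIME}}-hard.
\end{lemma}

\begin{proof}
Every language in \textsf{EXPTIME} is accepted by an alternating Turing machine in
polynomial space~\cite{CKS}. We may assume that the machine has binary branching
and halts on every path. Let a vector consist of the bit~$a_0$, a configuration,
and auxiliary bits. We require the configuration in~$a'$ to follow the one in~$a$
in this sense: it is the successor selected by $a_0'$ after a universal
configuration, either successor after an existential one, and the same
configuration after an accepting one. Nothing follows a rejecting configuration. A
circuit of polynomial size checks this relation. Storing its gate values in the
auxiliary bits of~$a'$ gives a formula~$\psi$ that ignores the auxiliary bits
of~$a$. A vector containing the initial configuration lies in $\Win^\infty$ if and
only if the machine accepts.
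\end{proof}

Fix an instance of \textsc{Safety}. We assume that $\psi$ contains the clause
$\zeta_h\vee\neg\zeta_h$ for each~$h$. We write the literals of a variable~$z$ as
$\langle z=0\rangle$ and $\langle z=1\rangle$ and regard clauses as sets of
literals.

\paragraph{Types.} There are two agents with the same type set~$\Theta_0$. It is
divided into the following \emph{groups}:
\begin{itemize}
\item the main group~$G$, consisting of a type~$o$, all literals, a type~$D_J$ for
each clause~$J$, and a type~$D_0$,
\item the group $G_*:=\{o_*,\start\}$,
\item a group $G_z:=\{o_z,\tau_z\}$ for each old or new variable~$z$,
\item the two groups $\{\mate\}$ and $\{\sink\}$.
\end{itemize}
We call $o$, $o_*$, and the $o_z$ \emph{anchors}, and we call $D_0$ and the $D_J$
\emph{drivers}. Let $m:=|G|-1$ and $\omega:=2m^2+1$. Anchors have weight
$\mu(\theta)=\omega$, and all other types have weight~$1$. The two types are drawn
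independently with probabilities $\mu(\theta)/\bar\mu$, where $\bar\mu$ is the
total weight. Let $c_0$ consist of the anchors and $\mate$, and let
$c_1:=\Theta_0\setminus c_0$. For vectors $a,a'$, define
\[
K(a'):=\{o\}\cup\{\text{all drivers}\}\cup\{\langle\zeta_h=a'_h\rangle:0\le h\le k\},
\quad K(a,a'):=K(a')\cup\{\langle\xi_h=a_h\rangle:0\le h\le k\}.
\]

\paragraph{Valuations.} We use the following functions on~$\Theta_0$, called
\emph{demands}. Here, $o'$ is an anchor and $\theta'$ is not.
\begin{align*}
\need(o',\theta')&:=\one_{\{\theta'\}}-\tfrac1\omega\one_{\{o'\}},\\
\operatorname{clause}(J)&:=\one_J-(|J|-1)\one_{\{\sink\}}-\tfrac1\omega\one_{\{o\}},\\
\operatorname{coin}&:=\tfrac12\one_{\{\langle\zeta_0=0\rangle,\langle\zeta_0=1\rangle\}}
-\tfrac1\omega\one_{\{o\}}.
\end{align*}
Each demand has mean zero under~$\mu$. Types in~$c_0$ have no demands. Every type
in~$c_1$ has the demand $\need(o_*,\start)$, and in addition those in all rows of
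the following table that apply to her.
\begin{center}
\begin{tabular}{ll}
type & demands\\\hline
$\start$ & $\need(o,\theta')$ for all $\theta'\in K(a^\circ)\setminus\{o\}$\\
$\langle z=0\rangle$, $z$ old or new & $\need(o_z,\mate)$\\
$\langle z=1\rangle$, $z$ old or new & $\need(o_z,\tau_z)$\\
$\langle\zeta_h=\sigma\rangle$ & $\need(o,\langle\xi_h=\sigma\rangle)$\\
$D_J$ & $\need(o,D_J)$ and $\operatorname{clause}(J)$\\
$D_0$ & $\need(o,D_0)$ and $\operatorname{coin}$
\end{tabular}
\end{center}
Define a vector $\Phi(\theta,\theta')$ with one coordinate for each group and one
for each demand that occurs. A group coordinate is~$1$ if $\theta$ lies in that
group and $0$ otherwise. The coordinate of a demand~$\chi$ is $\chi(\theta')$ if
$\theta$ has this demand and $0$ otherwise. Let $e_*$ be the unit vector for
$\need(o_*,\start)$. The alternatives are named by vectors in this coordinate
space: $X$ consists of $0$, $\pm2e_*$, and all positive and negative unit vectors.
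Finally, let
\[
V_1(x,\theta,\theta'):=x\cdot\Phi(\theta,\theta'),\quad
V_2(x,\theta,\theta'):=x\cdot\Phi(\theta',\theta),\quad
f(\theta,\theta'):=\begin{cases}e_*&\text{if }\theta,\theta'\in c_1,\\
0&\text{otherwise.}\end{cases}
\]
The instance can be built in polynomial time. Its valuations are normalized because
$X=-X$. We use the partition $\{c_0,c_1\}$ for both agents and, by symmetry, drop
the index of the agent. A set of types is \emph{mixed} if it meets both $c_0$
and~$c_1$.

\begin{lemma}\label{lem:red}
Some finite mechanism rationalizably implements~$f$ if and only if $\K^\infty$
contains no mixed set.
\end{lemma}

\begin{proof}
Every compatible partition refines $\{c_0,c_1\}$. Two classes inside the same
$c_\sigma$ give the same outcomes. By independence, all types compare reporting
them by the same difference in expected payment, so (I) fails. Hence, only
$\{c_0,c_1\}$ can be valid. By Theorem~\ref{thm:char}, it remains to verify (I)
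and~(II) for this partition.

Against a truthful opponent, reporting~$c_1$ has expected value $1/\bar\mu$ for
types in~$c_1$ and value~$0$ for types in~$c_0$. Reporting $c_0$ has value~$0$.
Charging $1/(2\bar\mu)$ for the report~$c_1$ proves~(I).

Let $(b,u)$ be a view in $W(\theta,B^t)\cap M_c$. Then $b$ is the prior
distribution of the classes. In a representation of $(b,u)$ as an element
of~$M_c$, each $d(l,\cdot)$ is a linear function of the vector~$x$, because the
other terms are. It attains its maximum over~$X$ at $0$ or~$e_*$. Since
$\pm2e_*\in X$, this forces $d(l,e_*)=0$. Therefore, $u(c_1,e_*)=1/\bar\mu$ if
$c=c_1$, and $u(c_1,e_*)=0$ if $c=c_0$. Types in~$c_0$ always have
$u(c_1,e_*)=0$, so $B^1_{c_1}=c_1$. A conjecture for~$B^1$ that gives the
label~$c_1$ its prior probability must then be the truthful one. Under it, types
in~$c_1$ have $u(c_1,e_*)=1/\bar\mu$. Thus, $B^2_{c_0}=c_0$, and (II) holds.
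\end{proof}

It is convenient to multiply conjectures by~$\bar\mu$. A \emph{plan} for~$\K^t$
distributes the weight $\mu(\theta')$ of each type~$\theta'$ among the labels
$l\in\K^t$ containing it, in amounts $\nu(\theta',l)\ge0$. Its \emph{load} is
$b(l):=\sum_{\theta'}\nu(\theta',l)$. It \emph{meets} a demand~$\chi$ if
\[
\sum_{\theta'}\nu(\theta',l)\chi(\theta')=0\qquad\text{for every label }l.
\]

\begin{lemma}\label{lem:plans}
A mixed set~$K$ belongs to $\K^{t+1}$ if and only if it lies in one group and there
are plans $\nu_\theta$, $\theta\in K$, for~$\K^t$ with a common load such that
$\nu_\theta$ meets all demands of~$\theta$.
\end{lemma}

\begin{proof}
Since $X$ contains the unit vectors, two views agree if and only if the loads and
the vectors $\sum_{\theta'}\nu(\theta',l)\Phi(\theta,\theta')$ agree. Given a
common load, the group coordinates agree exactly when the types lie in one group.
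The demand coordinates vanish for a member of $K\cap c_0$, so they agree exactly
when they vanish for all members of~$K$.
\end{proof}

\begin{proposition}\label{prop:forward}
If $a^\circ\in\Win^t$, then $\K^t$ contains $G_*$, every $G_z$, and every
$K(a,a')$ with $a'\in\Win^t$.
\end{proposition}

\begin{proof}
The claim is clear for $t=0$. Assume it for~$t$, and let
$a^\circ\in\Win^{t+1}\subseteq\Win^t$. We give plans as in
Lemma~\ref{lem:plans}. Any weight that we do not mention goes to the label $c_0$
or~$c_1$ containing the type.

For $G_*$ and $G_z$, both members use the same plan. It sends all weight of~$G_*$
to the label~$G_*$ and all weight of $K(a^\circ,a^\circ)$ to the label
$K(a^\circ,a^\circ)$. This meets the demands of $\start$ and~$\tau_z$.

Now let $K=K(a,a')$ with $a'\in\Win^{t+1}$. For $\sigma\in\{0,1\}$, choose
$a^\sigma\in\Win^t$ with $a_0^\sigma=\sigma$ that satisfies $\psi(a',a^\sigma)$.
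Then $K_\sigma:=K(a',a^\sigma)$ belongs to~$\K^t$. The plan of every $\theta\in K$
sends all weight of $G_*$ to~$G_*$, and all weight of $G_z$ to~$G_z$ whenever
$\langle z=1\rangle\in K$. To each~$K_\sigma$, it sends weight $\omega/2$ from~$o$
and a further weight of~$3/2$, composed as follows:
\begin{itemize}
\item If $\theta=D_J$, take $1/2$ each from $D_J$, from $D_0$, and from one literal
in $J\cap K_\sigma$.
\item If $\theta=\langle\zeta_h=a'_h\rangle$, take $1/2$ from
$\langle\xi_h=a'_h\rangle$ and $1$ from $\langle\zeta_0=\sigma\rangle$.
\item Otherwise, take $1/2$ from $D_0$ and $1$ from
$\langle\zeta_0=\sigma\rangle$.
\end{itemize}
No type supplies more than its weight, and the load does not depend on~$\theta$.
The demands $\need(o_*,\start)$ and $\need(o_z,\tau_z)$ of members of~$K$ are met.
If $\langle z=0\rangle\in K$, both $o_z$ and $\mate$ send all their weight
to~$c_0$, so $\need(o_z,\mate)$ is met. Each demand of~$\theta$ that involves~$o$
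has sum $1/2-1/2=0$ on both $K_0$ and~$K_1$. Its support sends weight to no other
label except~$c_1$. Its sum there is zero as well, since it has mean zero.
\end{proof}

For the converse, the members of a set might try to meet their demands on
different labels. The large weight of the anchors prevents this.

\begin{proposition}\label{prop:backward}
If $\K^\infty$ contains a mixed set, then $a^\circ\in\Win^\infty$.
\end{proposition}

\begin{proof}
Since $\K^\infty$ is a fixed point, each of its mixed sets lies in one group and
has plans for~$\K^\infty$ as in Lemma~\ref{lem:plans}. We repeatedly use the
following fact. If a plan meets a demand~$\chi$, then every label that receives
weight from the anchor of~$\chi$ contains a type at which $\chi$ is positive.

The given mixed set has a member with the demand $\need(o_*,\start)$. Hence, some
label contains $o_*$ and $\start$, so $G_*\in\K^\infty$. In the plan of $\start$
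for~$G_*$, any label that receives weight from~$o$ contains $K(a^\circ)$. Thus,
$K(a^\circ)\in\K^\infty$.

Next, no mixed set in $\K^\infty$ contains both literals of a variable~$z$. In the
plan of $\langle z=1\rangle$, every label that receives weight from~$o_z$
contains~$\tau_z$. Such a label is mixed and therefore equals~$G_z$, so
$b(G_z)\ge\omega$. In the plan of $\langle z=0\rangle$, every label that receives
weight from~$o_z$ contains $\mate$, so $b(G_z)\le1$. These plans cannot have a
common load.

Now let $K(a)\in\K^\infty$, with plans $\nu_\theta$ and common load~$b$, and let
$\sigma\in\{0,1\}$. Let $\mathcal{M}$ be the set of mixed labels containing~$o$.
They are all subsets of~$G$. For each $\theta\in K(a)\setminus\{o\}$, the labels
in~$\mathcal{M}$ with $\nu_\theta(o,l)=0$ have total load at most~$m$, the weight
of $G\setminus\{o\}$. Thus, the labels in~$\mathcal{M}$ for which this happens for
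some such~$\theta$ have total load at most~$m^2$. On the other hand, the demand
$\operatorname{coin}$ gives
\[
\nu_{D_0}(o,l)\ge\frac\omega2\,\nu_{D_0}(\langle\zeta_0=\sigma\rangle,l)
\qquad\text{for every }l.
\]
Hence, the labels in $\mathcal{M}$ containing $\langle\zeta_0=\sigma\rangle$ have
total load at least $\omega/2>m^2$. One of them, say~$l$, therefore receives
weight from~$o$ in all the plans $\nu_\theta$ with $\theta\ne o$.

By the demands of the members of $K(a)$, the label~$l$ contains all drivers, all
literals $\langle\xi_h=a_h\rangle$, and a literal of every clause. It contains no
two opposite literals. Because of the clauses $\zeta_h\vee\neg\zeta_h$, its new
literals define a vector~$a'$. This vector has $a_0'=\sigma$ and satisfies
$\psi(a,a')$. Moreover, $K(a')\subseteq l$, so $K(a')\in\K^\infty$. By induction
on~$t$, the set $\{a:K(a)\in\K^\infty\}$ is contained in every~$\Win^t$. Since it
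contains~$a^\circ$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:hard}
Rationalizable Implementability is \textup{\textsf{EXPTIME}}-complete under
polynomial-time many-one reductions. Hardness holds for two agents with
independent, identically distributed types and interdependent valuations, and for
a social choice function that is the conjunction of one bit of each type.
\end{theorem}

\begin{proof}
The set $G_*$ is mixed. By Lemma~\ref{lem:red} and
Propositions~\ref{prop:forward} and~\ref{prop:backward}, the function~$f$ is
implementable if and only if $a^\circ\notin\Win^\infty$. As \textsf{EXPTIME} is
closed under complement, Lemma~\ref{lem:safety} gives hardness.
Theorem~\ref{thm:upper} gives membership.
\end{proof}

By the Time Hierarchy Theorem, the problem is not in~\textsf{P}.

The reduction remains correct if Definition~\ref{def:impl} constrains only the
outcomes. Indeed, suppose that a finite mechanism yields $f$ at all rationalizable
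bids. Let $\theta,\theta'$ lie in the same class, and let $s$ be a best reply
of~$\theta$ to a conjecture for~$R$. By independence, $\theta'$ may hold the same
conjecture. Let $s'$ be her best reply. Both bids are rationalizable and give the
same outcomes against rationalizable bids, so both types compare them by expected
payment alone. The expected payments must then be equal, and $s$ is rationalizable
for~$\theta'$. Thus, types in one class share their rationalizable bids, and the
last induction in the proof of Proposition~\ref{prop:nec} applies. A mixed set in
$\K^\infty$ would give a bid that yields both $0$ and~$e_*$ against an opponent
in~$c_1$.

The construction also bounds the mechanisms themselves from below.

\begin{corollary}
For every~$k$, there is an implementable two-agent instance of size polynomial
in~$k$ such that every finite mechanism that rationalizably implements it needs
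more than $2^k$ rounds of elimination and has at least $2^k/\operatorname{poly}(k)$
bids.
\end{corollary}

\begin{proof}
Apply the reduction to a machine that counts to $2^k$ and then rejects. Then
$a^\circ\in\Win^{2^k}\setminus\Win^\infty$, so $f$ is implementable and
$G_*\in\K^{2^k}$. The only valid partition is $\{c_0,c_1\}$. By
Proposition~\ref{prop:nec}, the types $o_*$ and $\start$ share a bid after $2^k$
rounds but share no rationalizable bid. Until the elimination ends, every round
removes some bid for some type, which gives the bound on the number of bids.
\end{proof}

\section{The Private-Value and Responsive Scenarios}\label{sec:poly}

In this section, we identify two cases in which pairs of types suffice to check
condition~(III) and to build a test schedule.

\begin{definition}
An instance has \emph{private values} if each $V_i(x,\theta)$ depends only on $x$
and~$\theta_i$. The function~$f$ is \emph{responsive} if, for every~$i$ and all
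$\theta_i\ne\theta_i'$, some $\theta_{-i}$ satisfies
$f(\theta_i,\theta_{-i})\ne f(\theta_i',\theta_{-i})$.
\end{definition}

For a compatible partition, let $\T_i^t$ now consist of the \emph{pairs} of types
outside~$\K_i^t$, and define $\Lab^t$ as in Definition~\ref{def:test}. Thus, a
nonempty set lies in $\Lab_i^t$ if and only if all its pairs lie in~$\K_i^t$. In
particular, $\K_i^t\subseteq\Lab_i^t$.

\begin{lemma}\label{lem:pairs}
Suppose that values are private or that $f$ is responsive. Then the families
$\T^t$ stabilize after polynomially many rounds and can be computed in polynomial
time. For every $\{\theta_i,\theta_i'\}\in\T_i^{t+1}$, one can also compute a bet
and two distinct rational numbers such that the value of the bet is at least the
larger number on one of $W(\theta_i,\Lab^t)$ and $W(\theta_i',\Lab^t)$, and at
most the smaller number on the other. A description of the bet, a bound on its
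norm, and its entries at any given labels are computable in polynomial time.
\end{lemma}

\begin{proof}
Suppose first that values are private, and let $\theta_i,\theta_i'$ lie in
different classes. Every view of~$\theta_i$ satisfies
$u(l,x)=b(l)V_i(x,\theta_i)$. If the normalized valuations of the two types differ
at an alternative~$x$, the constant bet $y^X=x-\bar x$, $y^P=0$ separates their
polytopes.

Assume that the valuations agree. Call $\tau,\tau'\in\Theta_{-i}$ \emph{adjacent}
if $\{\tau_j,\tau_j'\}\in\K_j^t$ for all $j\ne i$. A maximum flow computation
decides whether some distribution on adjacent pairs has the marginals
$q_i(\cdot|\theta_i)$ and $q_i(\cdot|\theta_i')$. If so, attaching the labels
$\{\tau_j,\tau_j'\}$ gives conjectures of the two types with a common view. Hence,
$\{\theta_i,\theta_i'\}\in\K_i^{t+1}$. If not, a minimum cut gives a set
$A\subseteq\Theta_{-i}$ with
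\[
q_i(A|\theta_i)>q_i(A^+|\theta_i'),
\]
where $A^+$ is the set of vectors adjacent to a member of~$A$. Consider the bet
that pays~$1$ if $\prod_{j\ne i}l_j$ meets~$A$, and is zero otherwise. Its value is
at least $q_i(A|\theta_i)$ on $W(\theta_i,\Lab^t)$. Any two vectors in such a
product are adjacent, so its value is at most $q_i(A^+|\theta_i')$ on
$W(\theta_i',\Lab^t)$. Since $\K^t\subseteq\Lab^t$, either kind of separating bet
shows that $\{\theta_i,\theta_i'\}\notin\K_i^{t+1}$.

Now suppose that $f$ is responsive. Then all classes are singletons. We claim that
$\K_i^t$ consists of the nonempty subsets of the cells of a partition~$\Pi_i^t$,
so that $\Lab^t=\K^t$. (These are the partitions of Abreu and
Matsushima~\cite{AM2}.) The claim holds for $t=0$. Assume it for~$t$, and let
$w^t(\theta_i)\in W(\theta_i,\K^t)$ be the view in which every opponent uses her
cell as her label. Take any view in $W(\theta_i,\K^t)$ and add up its coordinates
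over the labels contained in each vector of cells. The result is
$w^t(\theta_i)$. Hence, a set of types has a common view if and only if their
vectors $w^t(\theta_i)$ agree. This defines $\Pi_i^{t+1}$ and proves the claim. If
two such vectors differ, choose a coordinate in which they do. On the labels
contained in the corresponding cells, let the bet be the payment~$1$ for a
$b$-coordinate, or the vector $x-\bar x$ for a $u$-coordinate belonging to~$x$.
Let it be zero elsewhere. This bet separates the two polytopes.

In both cases, $\T^{t+1}$ is computed from $\T^t$ in polynomial time. These
families grow with~$t$, so they stabilize after at most $\sum_i|\Theta_i|^2$
rounds.
\end{proof}

\begin{theorem}\label{thm:poly}
For instances with private values, and for instances with a responsive social
choice function, Rationalizable Implementability $\in$ \textup{\textsf{P}}. If the
answer is yes, one can construct in polynomial time a description of a finite
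dominance solvable mechanism that rationalizably implements~$f$, whose bids have
polynomial encoding length and whose lotteries and payments are computable from
the bids in polynomial time.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:char} and
Lemmas~\ref{lem:alg} and~\ref{lem:pairs}. Suppose that Algorithm~\ref{alg} returns
a valid partition. Linear programming gives the payments~$P^*$ and their slack.
Lemma~\ref{lem:flag} gives the polynomially many flags, and their minimum values
on the respective polytopes are again found by linear programming.

Choose a polynomially bounded $T\ge1$ at which the families $\T^t$ have
stabilized. By~(III), $\T_i^T$ contains every pair of types from different
classes, so every set in $\Lab_i^T$ lies in one class. Take a bet from
Lemma~\ref{lem:pairs} and subtract the average of its two numbers from its
payments. The resulting bet and its negative are test bets for the pair. We thus
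obtain a test schedule with polynomially many tests.

Apply the construction of Proposition~\ref{prop:suff}. The numbers $L$ and $T$ are
polynomially bounded, and $\Delta$ and $\gamma$ can be chosen with polynomial
encoding length. Hence, all parameters in~\eqref{eq:par} have polynomial encoding
length, and so does a bid. The sum $\sum_{v\le v_i}\one[A_v]$ equals $v_i$ if some
opponent has $r_j\ne d_j$, and equals $\max\{0,v_i-1-\min_{j\ne i}v_j\}$
otherwise. All other sums in the definitions of $g$ and~$P$ have polynomially many
terms, each computable in polynomial time.
\end{proof}

The theorem bounds the length of the bids and the work of the designer. It does
not give polynomial bounds on the number of elimination rounds or on the magnitude
of payments at eliminated bids. For a single agent, values are always private, and
condition~(I) for the partition into preimages of~$f$ amounts to the linear system
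of Thielen and Krumke~\cite{TK}.

\end{document}
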